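\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Short Proof of the Per-Station Admission Control Bound for
Mobile-Edge Cloud Computing, with a Correction for Shared Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile-edge operator must choose which users to serve with limited
subchannels and limited computation. Chen, Li, Lu, Zhou and Fu proposed a
greedy rule for this choice. Their general performance theorem says that it
earns a fraction $\rho=\frac12(1/A_{\max}+1/B_{\max})$ of the optimal welfare,
where $1/A_{\max}$ and $1/B_{\max}$ bound from below a user's shares of the two
resources. We give a short proof of this theorem, with the same constant, for
their algorithm as printed. The proof uses only the first user at each
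base-station. The printed algorithm counts computation load station by station,
so it can overload a cloud that several stations share. If it counts the load of
the whole cloud instead, as the authors' prose describes, the theorem is false
in general. For that version we prove the ratio $\min\{2\rho/3,1/(H+5)\}$, where
$H$ bounds the number of stations that a cloud can serve at once, and we show
that the term $2\rho/3$ cannot be improved when $H\ge2$. The two versions
coincide when no cloud is shared.
\end{abstract}

\section{Introduction}

Mobile-edge cloud computing lets a phone hand a demanding task to a server near
its base-station. Each such task occupies wireless subchannels at the station
and a virtual machine at the server. When requests exceed supply, the operator
has to decide whom to admit.

Chen \emph{et al.} \cite{chen} address this joint communication and computation
(JCC) allocation problem by ranking users by valuation per unit of occupied
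resource and admitting them greedily. Their main performance guarantee
\cite[Theorem~3]{chen} is the ratio
\begin{equation}\label{eq:rho}
\rho=\frac{A_{\max}+B_{\max}}{2A_{\max}B_{\max}} .
\end{equation}
Here $A_{\max}$ is the largest number of subchannels at a station, and
$B_{\max}$ is the largest ratio of a cloud's capacity to the size of a virtual
machine. Their proof charges the users of an optimal solution to the accepted
users that block them.

In this paper we show that no such charging is needed. We also separate two
versions of the algorithm. The pseudocode \cite[Algorithm~3]{chen} compares a
cloud's capacity with the load coming from the candidate's own station. We call
this the \emph{station test}. The accompanying prose uses the load of the whole
cloud, which we call the \emph{cloud test}. The two differ only when stations
share a cloud. Our results are the following.

$\bullet$ \emph{We give a short proof of the ratio $\rho$ for the printed
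algorithm.} Theorem~\ref{thm:main} holds for every instance of the model, and
its constant is best possible. The output is feasible when no cloud is shared,
but it need not be feasible otherwise.

$\bullet$ \emph{We correct the guarantee for the cloud test.} This test always
gives a feasible output. Let $H$ be the smaller of $\lfloor B_{\max}\rfloor$ and
the largest number of stations on one cloud. The ratio $\rho$ holds for $H=1$,
but it can fail for every $H\ge2$, so under this reading the original statement
cannot be proved. We prove the ratio $\min\{2\rho/3,1/(H+5)\}$, which is the
exact worst case for $2\le H\le 3/(2\rho)-5$.

$\bullet$ \emph{We check the related claims.} When demands are public, the
standard critical-value prices are truthful under either test, provided they
are computed with that same test. The ratio $1/2$ claimed for homogeneous
demands \cite[Theorem~2]{chen} fails on an instance with two users.

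Section~\ref{sec:model} fixes the model. Section~\ref{sec:admission} contains
the short proof and the analysis of shared clouds, and Section~\ref{sec:pricing}
treats prices. Small counterexamples appear in Section~\ref{sec:numerical},
earlier work in Section~\ref{sec:related}, and closing remarks in
Section~\ref{sec:conclusion}.

\section{System Model}\label{sec:model}

We use the model of \cite{chen}. Base-station $k$ has $M_k$ subchannels and is
attached to exactly one cloud. Cloud $l$ has capacity $B_l$, and virtual
machines come in finitely many positive sizes $F_s$. Put
\[
A_{\max}=\max_k M_k,\qquad B_{\max}=\max_{l,s}B_l/F_s .
\]

User $n$ belongs to station $k(n)$, whose cloud is $l(n)$. It has a valuation
$v_n\ge0$, and it demands $q_n\ge1$ subchannels and a virtual machine of size
$f_n\in\{F_s\}$. How users choose their demands plays no role here. We may assume
that each user fits on its own, that is, $q_n\le M_{k(n)}$ and
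$f_n\le B_{l(n)}$. Any other user lies in no feasible solution and is rejected
without affecting anyone else.

The \emph{resource occupancy} of user $n$ is the sum of its two shares. By the
definitions above,
\begin{equation}\label{eq:phi}
\Phi_n:=\frac{q_n}{M_{k(n)}}+\frac{f_n}{B_{l(n)}}
\ \ge\ \frac1{A_{\max}}+\frac1{B_{\max}}=2\rho .
\end{equation}
For a set $X$ of users we write $v(X)=\sum_{n\in X}v_n$ and
$\Phi(X)=\sum_{n\in X}\Phi_n$.

\section{Admission Control for JCC Resource Allocation}\label{sec:admission}

\subsection{Problem Formulation}

\begin{defn}
(Admission Control Problem) A set of users is \emph{feasible} if its total
demand is at most $M_k$ at every station $k$ and at most $B_l$ at every cloud
$l$. The problem is to find a feasible set $\mathcal C^*$ of maximum welfare
$W^*=v(\mathcal C^*)$.
\end{defn}

\subsection{Approximate Admission Control Algorithm}

The algorithm scans the users in decreasing order of
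\[
\gamma_n=v_n/\Phi_n,
\]
with ties broken in any fixed order. It accepts user $n$ if both of the
following hold.
\begin{enumerate}
\item The subchannels already granted at station $k(n)$, plus $q_n$, total at
most $M_{k(n)}$.
\item The computation already granted, plus $f_n$, totals at most $B_{l(n)}$.
\end{enumerate}
In condition 2, the station test counts the users of station $k(n)$, exactly as
in \cite[Algorithm~3]{chen}. The cloud test counts the users of cloud $l(n)$.
We write $W$ for the total valuation of the accepted users.

\subsection{Performance Analysis}

We begin with the theorem of Chen \emph{et al.}

\begin{thm}[{\cite[Theorem~3]{chen}}]\label{thm:main}
With the station test, $W\ge\rho W^*$ on every instance.
\end{thm}

\begin{proof}
Take a station that has users. Let $n$ be its highest-ranked user, and let $O$
be the set of its users in $\mathcal C^*$. The test sees zero load when it
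reaches $n$, so $n$ is accepted. The set $O$ fits into one station and one
cloud, so $\Phi(O)\le2$. With (\ref{eq:phi}), this gives
\[
\rho\,v(O)\le\rho\,\gamma_n\Phi(O)\le2\rho\,\gamma_n\le\Phi_n\gamma_n=v_n .
\]
Summing over the stations gives $\rho W^*\le W$.
\end{proof}

The proof never asks why a user was rejected. It shows that the first users of
the stations alone earn the whole guarantee. If no cloud is shared, the two
tests are identical, and the theorem then concerns a feasible allocation.

\subsection{Performance with Shared Clouds}

The rest of this section is not needed for Theorem~\ref{thm:main}. It shows what
remains true under the cloud test, where the first user of a station may find
its cloud already full.

Let $\kappa$ be the largest number of stations attached to one cloud, and put
$H=\min\{\kappa,\lfloor B_{\max}\rfloor\}$. A cloud holds at most
$\lfloor B_{\max}\rfloor$ users. Hence, if a feasible set $O$ of users of one
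cloud uses $s$ stations, then
\begin{equation}\label{eq:cap}
s\le H\qquad\text{and}\qquad\Phi(O)\le s+1 .
\end{equation}

\begin{thm}\label{thm:shared}
With the cloud test, the output is feasible and
\begin{enumerate}
\item[(a)] $W\ge\frac{2\rho}{H+1}\,W^*$;
\item[(b)] $W\ge rW^*$, where $r=\min\{\frac{2\rho}{3},\frac1{H+5}\}$.
\end{enumerate}
\end{thm}

\begin{proof}
The test enforces every constraint, so the output is feasible.

(a) Take a cloud that has users. Let $n$ be its highest-ranked user, and let $O$
be the set of its users in $\mathcal C^*$. Then $n$ is accepted, and
(\ref{eq:cap}) and (\ref{eq:phi}) give
$\frac{2\rho}{H+1}v(O)\le2\rho\gamma_n\le v_n$. Sum over the clouds.

(b) Fix a cloud and a threshold $t\ge0$. Among the users of this cloud with
$\gamma_n>t$, let $G$ be those accepted and $O$ those in $\mathcal C^*$. It
suffices to prove
\begin{equation}\label{eq:level}
\Phi(G)\ge r\,\Phi(O).
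\end{equation}
Indeed, $v_n=\int_0^\infty\Phi_n\mathbf 1_{\{\gamma_n>t\}}\,dt$, so integrating
(\ref{eq:level}) over $t$ and summing over the clouds gives (b).

Assume $O\ne\emptyset$. Then $G$ contains the highest-ranked user of the cloud.
Let $G$ use $p\ge1$ stations and let $O$ use $s$ stations. If $s<3p$, then
$\Phi(O)\le3p$ by (\ref{eq:cap}) and $\Phi(G)\ge2\rho p$ by (\ref{eq:phi}), so
(\ref{eq:level}) holds.

If $s\ge3p$, then at least $s-p\ge2s/3$ users of $O$ belong to stations that $G$
does not use. These users fit into the cloud together, so one of them, $u$,
demands at most a fraction $3/(2s)$ of it. Every user of this cloud accepted
before $u$ lies in $G$. Thus the station of $u$ was idle when $u$ was examined,
and $u$ was rejected for lack of computation. So $G$ holds more than a fraction
$1-3/(2s)$ of the cloud, and
\[
\frac{\Phi(G)}{\Phi(O)}>\frac{2s-3}{2s(s+1)}\ge\frac1{s+5}\ge\frac1{H+5}.
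\]
The middle step holds because $(2s-3)(s+5)-2s(s+1)=5(s-3)\ge0$.
\end{proof}

In words, above any threshold the algorithm either serves more than a third as
many stations of a cloud as the optimum does, or it has filled most of that
cloud. We next show how far the bounds are from the worst case.

\begin{thm}\label{thm:tight}
Fix integers $a,h\ge1$ and a real number $b\ge h$. Over the instances with
$A_{\max}=a$, $B_{\max}=b$ and $H=h$, the infimum of $W/W^*$ is at most
\begin{enumerate}
\item[(a)] $\rho$, under either test;
\item[(b)] $2\rho/3$, under the cloud test, if $h\ge2$;
\item[(c)] $(1+1/a)/(h+1)$, under the cloud test.
\end{enumerate}
\end{thm}

\begin{proof}
Attach $h$ stations, each with $a$ subchannels, to one cloud of capacity $b$.
Offer virtual machines of size $1$ and of the sizes requested below, all of which
lie in $[1,b]$. Let $0<\varepsilon<1$. Each instance consists of a user $u$ at
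station~1 with $v_u=(1+\varepsilon)\Phi_u$, and a feasible set $R$ of users with
$v_n=\Phi_n$. We write demands as pairs $(q,f)$.

(a) User $u$ demands $(1,1)$. The set $R$ is one user at station~1 demanding
$(a,b)$. Here $\Phi_u=2\rho$ and $v(R)=2$.

(b) User $u$ demands $(1,1+\varepsilon)$. The set $R$ has a user at station~1
demanding $(a,1)$ and a user at station~2 demanding $(a,b-1)$. Here
$\Phi_u=2\rho+\varepsilon/b$ and $v(R)=3$.

(c) User $u$ demands $(1,b)$. The set $R$ has one user demanding $(a,b/h)$ at
each station. Here $\Phi_u=1+1/a$ and $v(R)=h+1$.

In each case $u$ is accepted first. The member of $R$ at station~1 then fails
condition 1, and every other member of $R$ fails condition 2. Hence
$W/W^*\le(1+\varepsilon)\Phi_u/v(R)$. Let $\varepsilon\to0$.
\end{proof}

Thus Theorem~\ref{thm:main} is tight. Under the cloud test, the worst-case ratio
is exactly $\rho$ for $H=1$. It is exactly $2\rho/3$ for $H=2$ and for
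$2\le H\le3/(2\rho)-5$. Part (c) shows that some dependence on $H$ is
unavoidable: for $a=1$ we have $\rho>1/2$, yet the worst-case ratio is at most
$2/(H+1)$.

\section{Truthful Pricing for JCC Resource Allocation}\label{sec:pricing}

Suppose now that demands are public, valuations are reported, and the
tie-breaking order does not depend on the reports. The following payment rule and
argument are those of Lehmann, O'Callaghan and Shoham \cite{los}, stated for our
two tests.

Run the scan without user $n$. Let $i$ be the first user after whose acceptance
$n$ would fail the test, and put $\theta_n=\gamma_i\Phi_n$, with $\gamma_i$
computed from the report of $i$. If there is no such user, put $\theta_n=0$.
User $n$ pays $\theta_n$ if it is accepted and nothing otherwise.

\begin{thm}\label{thm:price}
Under these assumptions and with either test, reporting $v_n$ maximizes the
payoff of user $n$.
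\end{thm}

\begin{proof}
If $i$ does not exist, then $n$ is accepted for free whatever it reports.
Otherwise, note that the scan runs as it would without $n$ until it reaches $n$,
and that loads only grow. So $n$ is accepted exactly when it is ranked before
$i$. A report above $\theta_n$ therefore wins, and a report below $\theta_n$
loses. Since $\theta_n$ does not depend on this report, the payoff is
$v_n-\theta_n$ or $0$, and the true report obtains the larger of the two.
\end{proof}

When no cloud is shared, these are the prices of \cite[Algorithm~4]{chen}. That
algorithm looks for $i$ only at the station of $n$, which is not enough under
the cloud test, as the next section shows.

\section{Numerical Results}\label{sec:numerical}

We first take two stations with one subchannel each. They share a cloud of
capacity $2$, and the machine sizes are $1$ and $2$, so $\rho=3/4$. There are
three users.
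\begin{center}
\begin{tabular}{cccccc}
user & station & $q_n$ & $f_n$ & $v_n$ & $\gamma_n$\\ \hline
1 & 1 & 1 & 2 & 7 & $7/2$\\
2 & 1 & 1 & 1 & 5 & $10/3$\\
3 & 2 & 1 & 1 & 5 & $10/3$
\end{tabular}
\end{center}
The optimum serves users 2 and 3, so $W^*=10$. The station test accepts users 1
and 3 and overloads the cloud. The cloud test accepts only user 1, so
$W=7<\rho W^*$. Thus neither test gives both feasibility and the ratio $\rho$.
Moreover, under the cloud test user 3 can win by reporting $6$. It then pays
nothing under \cite[Algorithm~4]{chen}, whereas its critical value is $21/4$.

We next consider the ratio $1/2$ that \cite[Theorem~2]{chen} claims when all
stations have equally many subchannels and all users demand equally many. Take
one station with $10$ subchannels and one cloud of capacity $10$. Two users
demand one subchannel each, with $(f_1,v_1)=(1,1)$ and $(f_2,v_2)=(10,5)$. Since
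$\gamma_1=5>50/11=\gamma_2$, either test gives $W=1$, while $W^*=5$. The proof
in \cite{chen} assumes that the fractionally served user contributes no more
than the accepted users do. Here it contributes $4.5$ against $1$.

Finally, the simulations in \cite{chen} have $A_{\max}=15$ and $B_{\max}\le40$,
so $\rho\ge11/240$. For the cloud test, Theorem~\ref{thm:shared} guarantees the
ratio $11/360$ as long as at most $27$ stations share a cloud.

\section{Related Work}\label{sec:related}

The closest work is that of Chen \emph{et al.} \cite{chen}, to whom the model,
the algorithm and the statement of Theorem~\ref{thm:main} are due. We know of no
earlier proof other than theirs. It follows the blocking argument familiar from
single-minded auctions \cite{los,bn}. For each accepted user it forms the set
consisting of that user and the optimal users it blocks, bounds the occupancy of
this set by $2$, and covers $\mathcal C^*$ by these sets. The argument takes
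blocked users to be at the blocker's station, as they are under the station test.
Even then, the bound of $2$ needs repair, because the blocker need not be
optimal. In the instance of Theorem~\ref{thm:tight}(a), the set has occupancy
$2+2\rho$. Our proof needs neither the blocking sets nor the covering step.

The tools we use are classical. Bounding the optimum by capacity times the best
density is the crudest form of Dantzig's knapsack bound \cite{dantzig}. Our
observation is that applying it once per station already gives the full constant.
The threshold comparison in Theorem~\ref{thm:shared}(b) is the rank-quotient
method of Jenkyns \cite{jenkyns} and of Korte and Hausmann \cite{kh}, with
occupancy in place of cardinality.

Along other lines, Nejad \emph{et al.} \cite{nejad} study truthful greedy
mechanisms for virtual machines with several resource types. Gao and Easwaran
\cite{gao} obtain a constant ratio for a related edge offloading problem by the
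local ratio technique. Pan and Goemans \cite{pg} analyze a density greedy
algorithm for demand matching that may exceed capacities by a bounded amount.

\section{Conclusion}\label{sec:conclusion}

For the admission algorithm as printed in \cite{chen}, the ratio $\rho$ follows
from comparing the first user of each station with that station's part of the
optimum. For the version that respects the capacity of shared clouds, the ratio
$\rho$ can fail whenever $H\ge2$, and $\min\{2\rho/3,1/(H+5)\}$ holds in its
place. We have not determined the exact worst case of that version when
$H>\max\{2,3/(2\rho)-5\}$.

\end{document}
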